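\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}

\title{A short derivation of analytical solutions to some generalized eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite element and isogeometric discretizations of $-u''=\lambda u$ lead to structured generalized eigenvalue problems (GEVPs) $Ax=\lambda Bx$. For invertible $B$, Deng gave five sets of analytical eigenpairs: four for certain Toeplitz-plus-Hankel matrices and one for corner-overlapped block-diagonal matrices. The last set has by far the longest proof, which eliminates about half of the unknowns and solves a nonlinear eigenvalue problem. We give a short proof without elimination, for all complex parameters with $B$ invertible. One fixed basis splits every matrix of this class into $2\times2$ blocks and a scalar. The proof also gives the multiplicities and covers the case in which the original eigenvector formula reads $0/0$. It extends to larger blocks with reflection symmetry. The other four sets, with the two Hankel corners added where they meet, are proved together by the classical reflection argument.
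\end{abstract}

\section{Introduction}\label{sec:intr}

The basic example of a matrix with analytical eigenpairs is
\[
J=\begin{bmatrix}
0&1\\
1&0&\ddots\\
&\ddots&\ddots&1\\
&&1&0
\end{bmatrix}_{n\times n}.
\]
With $h=1/(n+1)$, its eigenvalues are $2\cos(j\pi h)$ and its eigenvectors have the entries $\sin(j\pi kh)$, where $j,k=1,\dots,n$; see, for example, \cite{meyer}. On a uniform mesh with Dirichlet conditions, the stiffness and mass matrices of the linear finite element method (FEM) are combinations of $I$ and $J$, so they share these eigenvectors. Higher-order methods produce wider bands or overlapping blocks.

The main result of Deng \cite{deng21} consists of five sets of analytical eigenpairs for GEVPs with such matrices. Sets 1--4 \cite[Thms.~2.1--2.4]{deng21} concern Toeplitz-plus-Hankel matrices. They are related to the $\tau$ algebra of Bini and Capovani \cite{bini} and to the work of Strang and MacNamara \cite{sm}, and they are applied to outlier-free isogeometric analysis in \cite{lamsahel}. Set 5 \cite[Thm.~2.6]{deng21} concerns corner-overlapped block-diagonal matrices, which include those of the quadratic FEM. Its proof eliminates the odd-numbered unknowns, obtains a tridiagonal problem whose entries are rational in $\lambda$, passes to a block triangular form, applies set 1, and converts the resulting implicit equation into a quadratic one.

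Elimination is also the method of the sequel \cite[Thm.~2.4]{deng24}, which treats a tridiagonal family of even order, and of the earlier work by Zlotnik and Zlotnik \cite[Thm.~3.1]{zlotnik}, which treats high-order FEM matrices under the assumption that two local spectra are simple and disjoint. Exact spectral formulas for FEM matrices also appear in \cite{du09,du15,ekstrom}; we have not compared our argument with the derivations in these three works.

In this paper, we prove set 5 without elimination. In Deng's eigenvectors, the eigenvalue enters through a single coefficient. If this coefficient is left free, the vectors span planes that depend on none of the parameters and are invariant under \emph{every} matrix of the class, including $A-\lambda B$. The theorem then reduces to the determinant and the kernel of a $2\times2$ matrix. Sets 1--4 are not used. Since the reduction involves no division, it also accounts for multiple eigenvalues and vanishing denominators.

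The trial vectors themselves are old. Up to scaling, they are the standing waves with two amplitudes familiar from the diatomic chain \cite{brillouin}. Deng uses such waves in \cite[Thm.~3.2]{deng24} for the standard eigenvalue problem of a different pentadiagonal family, and for larger blocks we take their shape from the eigenvectors in \cite{zlotnik}. Our contribution is the short and complete proof obtained by using them as a basis for the whole class. We also prove sets 1--4, so that all five sets are covered. That argument is the classical one by symmetric extension \cite{martucci,strang}, and we claim no novelty for it.

Section~\ref{sec:mr} contains the proofs, followed by the extensions to polynomial eigenvalue problems (PEVPs) and to larger blocks. The proof of set 5, in Section~\ref{sec:corner}, depends only on Section~\ref{sec:not}. Section~\ref{sec:con} gives concluding remarks.

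\section{Main results}\label{sec:mr}

\subsection{Notation and problem statement}\label{sec:not}

Given complex square matrices $A$ and $B$ with $B$ invertible, we seek $\lambda\in\mathbb C$ and $x\ne0$ with
\begin{equation}\label{eq:gevp}
Ax=\lambda Bx.
\end{equation}
The multiplicity of an eigenvalue is its multiplicity as a root of $\det(A-\lambda B)$. Eigenvectors are given up to a nonzero factor. Each class of matrices below depends linearly on a parameter vector $\xi$, and $A$ and $B$ correspond to $\xi=\alpha$ and $\xi=\beta$.

All calculations rest on the identity
\begin{equation}\label{eq:trig}
s(t-l)+s(t+l)=2\cos(l\theta)\,s(t),\qquad s(t)=\sin(\theta t)\quad\text{or}\quad s(t)=\cos(\theta t).
\end{equation}
For instance, let $h=1/(n+1)$ and
\begin{equation}\label{eq:v}
\zeta_j=\cos(j\pi h),\qquad v_j=\big(\sin(j\pi kh)\big)_{k=1}^n,\qquad j=1,\dots,n.
\end{equation}
These sines vanish at $k=0$ and $k=n+1$, so \eqref{eq:trig} gives $Jv_j=2\zeta_jv_j$. The $v_j$ are nonzero and the numbers $\zeta_j\in(-1,1)$ are distinct. Hence $v_1,\dots,v_n$ are linearly independent.

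\subsection{Toeplitz-plus-Hankel matrices}\label{sec:th}

We describe the four sets by nodes $t_1,\dots,t_n$ in an interval $[0,L]$, a sign $\varepsilon$, and sinusoids $s_j$ with frequencies $\theta_j=j\pi/L$:
\[
\begin{array}{c|ccccc}
\text{set}&t_k&L&\varepsilon&s_j(t)&j\\ \hline
1&k&n+1&-1&\sin(\theta_jt)&1,\dots,n\\
2&k-1/2&n&-1&\sin(\theta_jt)&1,\dots,n\\
3&k-1&n-1&+1&\cos(\theta_jt)&0,\dots,n-1\\
4&k-1/2&n&+1&\cos(\theta_jt)&0,\dots,n-1
\end{array}
\]
For $\xi=(\xi_0,\dots,\xi_m)$, put $\xi_l=0$ when $l>m$. Define the $n\times n$ matrix $M^{(\xi)}=T+\varepsilon H$ by $T_{ik}=\xi_{|i-k|}$ and
\begin{equation}\label{eq:H}
H_{ik}=\xi_{t_i+t_k}+\xi_{2L-t_i-t_k}\qquad\text{for } t_i,t_k\in(0,L).
\end{equation}
This specifies $H$ except for its first and last rows and columns in set 3. These are zero apart from $H_{11}=H_{nn}=-\xi_0/2$. Finally, let
\[
f_\xi(\theta)=\xi_0+2\sum_{l=1}^m\xi_l\cos(l\theta).
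\]

\begin{theorem}[Analytical eigenpairs, sets 1--4]\label{thm:th}
Fix one of the four sets, integers $1\le m<n$, and $\alpha,\beta\in\mathbb C^{m+1}$. Let $A=M^{(\alpha)}$ and $B=M^{(\beta)}$, with $B$ invertible. Then no $f_\beta(\theta_j)$ vanishes, and \eqref{eq:gevp} has the $n$ eigenpairs
\[
\lambda_j=\frac{f_\alpha(\theta_j)}{f_\beta(\theta_j)},\qquad x_j=\big(s_j(t_k)\big)_{k=1}^n .
\]
The vectors $x_j$ form a basis of $\mathbb C^n$.
\end{theorem}

\begin{proof}
Let $0<t_i<L$. By \eqref{eq:trig},
\[
\sum_{t\in t_i+\mathbb Z}\xi_{|t-t_i|}\,s_j(t)=f_\xi(\theta_j)\,s_j(t_i).
\]
Since $m\le L$, only points with $-L<t<2L$ contribute. Those in $[0,L]$ are the nodes and, in set 1, the points $0$ and $L$, where $s_j$ vanishes. They contribute $(Tx_j)_i$. The others are the mirror images $-t_k$ and $2L-t_k$ of the nodes in $(0,L)$. At both images $s_j$ equals $\varepsilon s_j(t_k)$, so they contribute $\varepsilon(Hx_j)_i$. Thus $(M^{(\xi)}x_j)_i=f_\xi(\theta_j)s_j(t_i)$. In the remaining rows $i=1,n$ of set 3, we have directly
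\[
(M^{(\xi)}x_j)_i=\Big(\frac{\xi_0}{2}+\sum_{l=1}^m\xi_l\cos(l\theta_j)\Big)s_j(t_i)=\tfrac12f_\xi(\theta_j)\,s_j(t_i).
\]
With $W=\diag(\frac12,1,\dots,1,\frac12)$ in set 3 and $W=I$ otherwise, this proves
\begin{equation}\label{eq:diag}
M^{(\xi)}x_j=f_\xi(\theta_j)\,Wx_j\qquad\text{for every }\xi.
\end{equation}
Each $x_j$ has a nonzero first entry. For $\xi=(0,1,0,\dots,0)$, the $x_j$ are eigenvectors of $W^{-1}M^{(\xi)}$ with the distinct eigenvalues $2\cos\theta_j$, so they form a basis. Taking $\xi=\beta$ shows that $f_\beta(\theta_j)\ne0$, and taking $\xi=\alpha$ then gives $Ax_j=\lambda_jBx_j$.
\end{proof}

\begin{remark}
In \cite{deng21}, the two terms of \eqref{eq:H} are prescribed as separate corners of $H$. The corners meet only in set 3 with $m=n-1\ge2$, and there they have to be added. Indeed, let $n=3$, $\alpha=(0,0,1)$ and $\beta=(1,0,0)$. If the common entry were counted once, the stated eigenvector $x=(1,1,1)^T$ would give $Ax=(1,1,1)^T$ and $Bx=(\frac12,1,\frac12)^T$, which are not proportional.
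\end{remark}

\subsection{Corner-overlapped block-diagonal matrices}\label{sec:corner}

For $n\ge1$ and $\xi=(\xi_0,\xi_1,\xi_2,\xi_3)$, we consider
\[
G^{(\xi)}=\begin{bmatrix}
\xi_3&\xi_1\\
\xi_1&\xi_0&\xi_1&\xi_2\\
&\xi_1&\xi_3&\xi_1\\
&\xi_2&\xi_1&\xi_0&\ddots\\
&&&\ddots&\ddots&\xi_1\\
&&&&\xi_1&\xi_3
\end{bmatrix}_{(2n+1)\times(2n+1)}.
\]
That is, with the convention $x_0=x_{2n+2}=0$,
\begin{equation}\label{eq:G}
\begin{aligned}
(G^{(\xi)}x)_{2k}&=\xi_0x_{2k}+\xi_2(x_{2k-2}+x_{2k+2})+\xi_1(x_{2k-1}+x_{2k+1}),&&1\le k\le n,\\
(G^{(\xi)}x)_{2k+1}&=\xi_1(x_{2k}+x_{2k+2})+\xi_3x_{2k+1},&&0\le k\le n.
\end{aligned}
\end{equation}
Let $h$ and $\zeta_j$ be as in \eqref{eq:v}. For $j=1,\dots,n$ and $a,b\in\mathbb C$, we denote by $w_j(a,b)\in\mathbb C^{2n+1}$ the vector with entries
\begin{equation}\label{eq:w}
x_{2k}=a\,\sigma_k,\qquad x_{2k+1}=b\,(\sigma_k+\sigma_{k+1}),\qquad\text{where }\sigma_k=\sin(j\pi kh).
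\end{equation}
This agrees with the convention above, because $\sigma_0=\sigma_{n+1}=0$. We also set
\[
z=(1,0,-1,0,\dots,0,(-1)^n)^T.
\]

\begin{theorem}[Analytical eigenpairs, set 5]\label{thm:main}
Let $n\ge1$, $\alpha,\beta\in\mathbb C^4$, $A=G^{(\alpha)}$ and $B=G^{(\beta)}$, with $B$ invertible. For $j=1,\dots,n$, put
\[
\begin{aligned}
\hat a_j&=\beta_0\beta_3-2\beta_1^2+2(\beta_2\beta_3-\beta_1^2)\zeta_j,\\
\hat b_j&=4\alpha_1\beta_1-\beta_0\alpha_3-\alpha_0\beta_3-2(\beta_2\alpha_3-2\alpha_1\beta_1+\alpha_2\beta_3)\zeta_j,\\
\hat c_j&=\alpha_0\alpha_3-2\alpha_1^2+2(\alpha_2\alpha_3-\alpha_1^2)\zeta_j.
\end{aligned}
\]
Then $\beta_3$ and all $\hat a_j$ are nonzero, and the eigenvalues of \eqref{eq:gevp}, with multiplicity, are
\begin{equation}\label{eq:ev}
\lambda_{2n+1}=\frac{\alpha_3}{\beta_3},\qquad
\lambda_{2j-1},\,\lambda_{2j}=\frac{-\hat b_j\pm\sqrt{\hat b_j^2-4\hat a_j\hat c_j}}{2\hat a_j},\qquad j=1,\dots,n.
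\end{equation}
An eigenvector for $\lambda_{2n+1}$ is $z$. An eigenvector for $\lambda\in\{\lambda_{2j-1},\lambda_{2j}\}$ is
\begin{equation}\label{eq:evec}
w_j\Big(1,\frac{\alpha_1-\lambda\beta_1}{\lambda\beta_3-\alpha_3}\Big)\quad\text{if }\lambda\beta_3\ne\alpha_3,
\qquad\qquad w_j(0,1)\quad\text{if }\lambda\beta_3=\alpha_3.
\end{equation}
\end{theorem}

\begin{proof}
For $x=w_j(a,b)$ and $1\le k\le n$, the identity \eqref{eq:trig} gives
\begin{equation}\label{eq:sums}
x_{2k-2}+x_{2k+2}=2\zeta_j\,a\,\sigma_k,\qquad x_{2k-1}+x_{2k+1}=2(1+\zeta_j)\,b\,\sigma_k .
\end{equation}
Hence \eqref{eq:G} shows that, for every $\xi$, we have $G^{(\xi)}z=\xi_3z$ and
\[
G^{(\xi)}w_j(u)=w_j\big(g_j^{(\xi)}u\big),\qquad
u=\begin{bmatrix}a\\b\end{bmatrix},\qquad
g_j^{(\xi)}=\begin{bmatrix}\xi_0+2\xi_2\zeta_j&2\xi_1(1+\zeta_j)\\ \xi_1&\xi_3\end{bmatrix}.
\]

The $2n+1$ vectors $z$, $w_j(1,0)$, $w_j(0,1)$ form a basis. Indeed, let $cz+\sum_jw_j(a_j,b_j)=0$. The even entries give $\sum_ja_jv_j=0$, and by \eqref{eq:sums} the sums of consecutive odd entries give $\sum_j(1+\zeta_j)b_jv_j=0$. So all $a_j$ and $b_j$ vanish, and then $c=0$. In this basis $G^{(\xi)}$ is $\diag(\xi_3,g_1^{(\xi)},\dots,g_n^{(\xi)})$. Therefore
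\begin{equation}\label{eq:det}
\det G^{(\xi)}=\xi_3\prod_{j=1}^n\det g_j^{(\xi)},\qquad
\det g_j^{(\xi)}=\xi_3(\xi_0+2\xi_2\zeta_j)-2\xi_1^2(1+\zeta_j).
\end{equation}
Taking $\xi=\beta$ and $\xi=\alpha-\lambda\beta$, we obtain
\[
0\ne\det B=\beta_3\prod_{j=1}^n\hat a_j,\qquad
\det(A-\lambda B)=(\alpha_3-\lambda\beta_3)\prod_{j=1}^n\big(\hat a_j\lambda^2+\hat b_j\lambda+\hat c_j\big),
\]
which proves the assertions on the eigenvalues.

The vector $z$ satisfies $Az=\alpha_3z$ and $Bz=\beta_3z$. Now let $\lambda\in\{\lambda_{2j-1},\lambda_{2j}\}$ and $\xi=\alpha-\lambda\beta$, so that $g_j^{(\xi)}$ is singular. If $\xi_3\ne0$, its second row shows that its kernel is spanned by $(1,-\xi_1/\xi_3)^T$. If $\xi_3=0$, then \eqref{eq:det} forces $\xi_1=0$, and its kernel contains $(0,1)^T$. Applying $w_j$ gives \eqref{eq:evec}.
\end{proof}

The eigenvalues \eqref{eq:ev}, the vector $z$ and the first case of \eqref{eq:evec} are the formulas of \cite[Thm.~2.6]{deng21}. The second case of \eqref{eq:evec} supplies an eigenvector where those formulas are undefined.

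As an example, the quadratic FEM with $n+1$ uniform elements on $[0,1]$ and Dirichlet conditions has the stiffness matrix $h^{-1}G^{(\alpha)}$ and the mass matrix $hG^{(\beta)}$, where
\[
\alpha=\tfrac13(14,-8,1,16),\qquad\beta=\tfrac1{30}(8,2,-1,16).
\]
With $\Lambda=\lambda h^2$, the scalar block gives $\Lambda=10$, and
\[
\det g_j^{(\alpha-\Lambda\beta)}=\tfrac2{45}\big((3-\zeta_j)\Lambda^2-8(13+2\zeta_j)\Lambda+240(1-\zeta_j)\big).
\]
This recovers the two known branches
\[
\Lambda=\frac{4\Big(13+2\zeta_j\pm\sqrt{124+112\zeta_j-11\zeta_j^2}\Big)}{3-\zeta_j}.
\]

\begin{remark}
Multiple eigenvalues do occur. By \eqref{eq:det}, the eigenvalue $\alpha_3/\beta_3$ is simple if $\alpha_1\beta_3\ne\alpha_3\beta_1$, and otherwise it has multiplicity at least $n+1$. Its simplicity, asserted in the proof of \cite[Thm.~2.6]{deng21}, thus needs this condition. The problem can also be defective. For $n=1$, $B=I$ and $\alpha=(2\sqrt2\,\iota,1,0,0)$ with $\iota^2=-1$, the block $g_1^{(\alpha)}$ has the double eigenvalue $\sqrt2\,\iota$ and is not a multiple of the identity. The proof above needs no modification in either case.
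\end{remark}

\subsection{Polynomial eigenvalue problems}

Let $P(\lambda)=\sum_{l=0}^q\lambda^lM^{(\alpha^{(l)})}$, with all coefficients taken from one of the sets 1--4 and $1\le m<n$. By linearity, $P(\lambda)=M^{(\xi)}$ for $\xi=\sum_l\lambda^l\alpha^{(l)}$, and \eqref{eq:diag} becomes
\[
P(\lambda)x_j=\Big(\sum_{l=0}^q\lambda^lf_{\alpha^{(l)}}(\theta_j)\Big)Wx_j .
\]
Since the $x_j$ form a basis, $P(\lambda)$ is singular exactly when one of these $n$ scalar polynomials vanishes at $\lambda$, and the corresponding $x_j$ span its kernel. For set 1, this gives \cite[Thm.~2.7]{deng21}. The same substitution in \eqref{eq:det} factors the determinant of a PEVP with coefficients $G^{(\alpha^{(l)})}$.

\subsection{Generalizations}

The work \cite{deng21} points to larger blocks and treats the cubic FEM as an example. The proof of Theorem~\ref{thm:main} applies to any block size, provided the blocks have reflection symmetry.

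Let $n\ge1$ and $p\ge2$, and let $R$ be the matrix that reverses the entries of a vector in $\mathbb C^{p-1}$. The unknowns $x_{2k}$ remain scalars, with $x_0=x_{2n+2}=0$, while each $x_{2k+1}$ now lies in $\mathbb C^{p-1}$. The parameters are $\xi=(\xi_0,r,\xi_2,Z)$, where $\xi_0,\xi_2\in\mathbb C$, $r\in\mathbb C^{p-1}$, and $Z$ is a complex matrix with $ZR=RZ$. We define a matrix $G^{(\xi)}$ of order $np+p-1$ by
\begin{equation}\label{eq:Gp}
\begin{aligned}
(G^{(\xi)}x)_{2k}&=\xi_0x_{2k}+\xi_2(x_{2k-2}+x_{2k+2})+r^T(Rx_{2k-1}+x_{2k+1}),&&1\le k\le n,\\
(G^{(\xi)}x)_{2k+1}&=x_{2k}\,r+x_{2k+2}\,Rr+Zx_{2k+1},&&0\le k\le n.
\end{aligned}
\end{equation}
For $p=2$ this is \eqref{eq:G}. The stiffness and mass matrices of Lagrange elements of degree $p$, with equally spaced nodes and Dirichlet conditions, have this form \cite[Sec.~2]{zlotnik}.

\begin{theorem}[Larger blocks with reflection symmetry]\label{thm:gen}
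There is a basis, depending only on $n$ and $p$, in which every matrix \eqref{eq:Gp} with $ZR=RZ$ is $\diag(Z,g_1^{(\xi)},\dots,g_n^{(\xi)})$, where
\[
g_j^{(\xi)}=\begin{bmatrix}\xi_0+2\xi_2\zeta_j&2r^T(I+\zeta_jR)\\ r&Z\end{bmatrix}_{p\times p}.
\]
In particular, a GEVP with two such matrices splits into one problem of order $p-1$ and $n$ problems of order $p$.
\end{theorem}

\begin{proof}
For $a\in\mathbb C$ and $b,c\in\mathbb C^{p-1}$, and with $\sigma_k$ as in \eqref{eq:w}, define the vectors
\[
\begin{aligned}
w_j(a,b):&\quad x_{2k}=a\,\sigma_k,&x_{2k+1}&=\sigma_k\,b+\sigma_{k+1}\,Rb,\\
z(c):&\quad x_{2k}=0,&x_{2k+1}&=(-R)^kc .
\end{aligned}
\]
Since $R^2=I$, the sum $Rx_{2k-1}+x_{2k+1}$ equals $2\sigma_k(I+\zeta_jR)b$ for the first vector and $0$ for the second. Using $ZR=RZ$ in \eqref{eq:Gp}, we get $G^{(\xi)}w_j(u)=w_j(g_j^{(\xi)}u)$ for $u=(a,b)\in\mathbb C^p$, and $G^{(\xi)}z(c)=z(Zc)$.

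Suppose that $z(c)+\sum_jw_j(a_j,b_j)=0$. As the $v_j$ are independent, the even entries give $a_j=0$, and the sums above give $(I+\zeta_jR)b_j=0$. The matrix $I+\zeta_jR$ is invertible because $R^2=I$ and $|\zeta_j|<1$. Hence all $b_j$ vanish, and then $c=0$. The images of the coordinate vectors under $z,w_1,\dots,w_n$ are therefore $np+p-1$ independent vectors, and they form the required basis.
\end{proof}

\section{Concluding remarks}\label{sec:con}

In each class considered here, the matrices depend linearly on their parameters, and the basis that reduces them does not depend on the parameters at all. The GEVP and the PEVP then follow by substitution. The nonlinear problem in the original proof of set 5 arises only from the elimination: its quadratic equations are the determinants of the blocks $g_j^{(\alpha-\lambda\beta)}$. For larger blocks with reflection symmetry, the reduction needs neither definiteness nor any assumption on the local spectra, although it leaves $n$ problems of order $p$ and one of order $p-1$ to be solved.

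\end{document}
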